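# Minimax Limits of Score-Based Rank Allocation in a Regression Model of Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adaptation (LoRA) is often trained at a generous rank and then pruned to a budget. StatLoRA makes the pruning decisions by testing hypotheses about component scores, namely the limiting squared norms of the rank-one components under AdamW. We determine how well rules based on these scores can perform in a matrix regression model with isotropic design and absolute loss.

We first prove that, with an arbitrarily small gradient perturbation and sufficiently fast moment updates, all $r$ scores of a module converge almost surely to the same number. As the weight decay vanishes, its square root tends to the mean of the top $r$ singular values of the target.

We then consider rules that observe the exact limiting scores and nothing else. In the limit of small weight decay, we give matching upper and lower bounds on their squared approximation error at budget $R$ over a Schatten-$p$ ball. For $0<p<1$, the rate is $R^{-(2-p)}$ for smallest-score pruning, $R^{-1/p}$ for the best one-shot rule, and $R^{-\min\{2/p-1,\;2/(p(2-p))\}}$ for the best sequential pruning rule. Regrowth attains the oracle rate $R^{-(2/p-1)}$. For $1\le p<2$, smallest-score pruning is asymptotically minimax, including the constant. Pruning alone can therefore be rate optimal exactly when $p\ge2-\sqrt2$.

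Finally, we give an example in which StatLoRA itself, with small weight decay and a sufficiently slow schedule, spends its entire budget on a rank-one module.

## 1 Introduction

LoRA [1] adapts a pretrained network by adding a product of two thin matrices to each selected module. Modules differ in how much adaptation they need, so a total rank budget has to be divided among them. A common approach starts with too many rank-one components, assigns each a score, and removes those that score poorly [2, 3].

Gao and Tan [4] recently gave this approach a statistical formulation. Their population score is the squared Frobenius norm of a component at the limit of training. Assuming that AdamW [5] converges to a point with a Hurwitz Jacobian, they derive a central limit theorem for the averaged score. Their algorithm, StatLoRA, prunes by the resulting p-values. They suggest three improvements: multiple testing, finite-sample calibration, and procedures that reallocate as well as prune.

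The first two would sharpen what is known about the population scores. This paper asks what could be achieved if those scores were known exactly, and whether reallocation would still be needed.

### 1.1 Overview: The Limits of Score-Based Allocation

We study a regression model in which the population scores can be computed. Suppose a module has $r$ components and its target has singular values $\sigma_1\ge\sigma_2\ge\cdots$. With perturbed gradients, sufficiently fast moment updates and weight decay $\lambda$, we show that

$$
\sqrt{s_j(t)}\ \longrightarrow\ \frac{\sigma_1+\cdots+\sigma_r}{r}+O(\lambda)\qquad\text{almost surely, for every }j.
$$

One large singular value therefore raises the scores of all components in its module, including the redundant ones. A rule can learn $\sigma_r$ by comparing the scores at ranks $r$ and $r-1$, but by then it has discarded $\sigma_r$.

We quantify this cost for targets whose singular values, pooled over all modules, satisfy $\sum\sigma^p\le1$. For rules that see only the limiting scores, the worst-case error at budget $R$, as $\lambda\downarrow0$, is of order $R^{-e}$ with the following exponents.

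| Rule | $0<p\le1$ | $1<p<2$ | $p=1/2$ |
|---|---|---|---|
| Repeatedly remove a smallest score | $2-p$ | $2/p-1$ | $3/2$ |
| Best one-shot rule | $1/p$ | $0$ | $2$ |
| Best prune-only rule | $\min\{\frac2p-1,\frac{2}{p(2-p)}\}$ | $2/p-1$ | $8/3$ |
| Best rule with regrowth, or an oracle | $2/p-1$ | $2/p-1$ | $3$ |

The separation between pruning and regrowth occurs for small $p$, that is, for highly compressible targets.

### 1.2 Related Literature and Contributions

The closest precedent for equal scores is due to Mianjy, Arora and Vidal [6]. For linear networks with dropout, they show that global minimizers have equalized hidden units and shrunken singular values. Our rotation argument adapts their idea. Kobayashi, Akram and von Oswald [7] relate weight decay on factors to nuclear-norm regularization. Kosson, Messmer and Jaggi [8] describe how weight decay balances neurons, and Singh [9] shows that Adam breaks the internal symmetry of a factorization.

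For Adam, convergence and trap avoidance are studied in [10]. For continuous-time AdamW with small decay, Wang and Ning [11] prove point convergence for coercive objectives with isolated critical points of Hessian nullity at most one. They also show that it can fail at nullity two. LoRA objectives are not coercive and have continua of critical points, so we need a separate argument. Our treatment of unstable equilibria belongs to the line of work [12, 13]. It borrows two ideas from Jin et al. [14]: comparing two trajectories, and charging displacement to the decrease of an energy.

The oracle rate and its constant are the classical Stechkin bound [15, Theorem 2.5]. We know of no earlier minimax bounds for allocation from component scores. Our contributions, all for the model of Section 2, are as follows.

- We identify the almost-sure limit of the scores under perturbed stochastic AdamW with sufficiently fast moment updates. Neither convergence nor stability is assumed.
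- We determine the four rates in the table. For $p\le1$, the one-shot and prune-only lower bounds hold at every fixed $\lambda>0$, even for randomized rules that observe the exact limiting scores.
- We show that StatLoRA, with its batch-means statistic, small weight decay and a sufficiently slow schedule, incurs the error $R^{-(2-p)}$ for $p<1$. It does so on a target that a budget of $O(R^p)$ represents exactly.

### 1.3 Organization and Notation

Section 2 sets up the model and the minimax problem. Section 3 identifies the limiting scores, Section 4 gives the allocation bounds, and Section 5 concludes. Complete proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Singular values are listed in decreasing order and padded with zeros. Squares, roots, quotients and inequalities of vectors are entrywise. The standard normal distribution function is $\Phi$, and $\mathcal F_t$ is the history before update $t$. Positive constants $c,C$ may change between lines. The constants in $\asymp$ depend only on $p$.

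## 2 Score-Based Rank Allocation as a Minimax Problem

### 2.1 A Regression Model for Low-Rank Adaptation

There are $L$ modules, with targets $W_\ell^\circ\in\mathbb R^{n\times n}$, $n\ge2$. At each step, module $\ell$ receives an independent observation $(X,Y)$. The matrix $X$ is uniform on the sphere $\|X\|_{\mathrm F}=n$, and $Y$ is $\langle X,W^\circ_\ell\rangle$ plus independent standard normal noise. The loss is the sum over modules of $|Y-\langle X,W_\ell\rangle|$. Modules interact only through the budget, so we drop $\ell$ when discussing one of them.

By rotation invariance, the risk is $\mathcal R(W)=\rho(\|W-W^\circ\|_{\mathrm F})$, where $\rho'(y)=\mathbb E[X_{11}(2\Phi(yX_{11})-1)]$. The function $2\Phi-1$ is smooth, odd, strictly increasing, and concave on $[0,\infty)$. Hence $\mathcal R$ is smooth and strictly convex, and $\chi(y):=\rho'(y)/y$ is positive and nonincreasing on $[0,\infty)$. With $\chi$ evaluated at $\|W-W^\circ\|_{\mathrm F}$,

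$$
G:=\nabla\mathcal R(W)=\chi\,(W-W^\circ),\qquad \nabla^2\mathcal R(W)[D,D]\le\chi\|D\|_{\mathrm F}^2. \tag{1}
$$

At rank $r$, the update is $W=BA=\sum_{j=1}^r b_ja_j^\top$, and the score of component $j$ is $s_j=\|a_j\|^2\|b_j\|^2$. Let $x$ collect the factors and put $f(x)=\mathcal R(BA)$. With $\Gamma=\operatorname{sign}(\langle X,W\rangle-Y)X$, the stochastic gradient is

$$
g=(\Gamma^\top b_j,\ \Gamma a_j)_{j\le r}+\nu\eta,
$$

where $\eta$ has independent entries, uniform on $[-\sqrt3,\sqrt3]$. Then $\mathbb Eg=\nabla f(x)$. The entries of $X$ are uncorrelated with unit variance, so $S(x):=\mathbb Eg^2$ equals

$$
\|b_j\|^2+\nu^2\ \text{ on the coordinates of }a_j,\qquad \|a_j\|^2+\nu^2\ \text{ on the coordinates of }b_j. \tag{2}
$$

We use AdamW in the form analyzed in [4]:

$$
\begin{aligned}
m_{t+1}&=(1-\alpha\gamma_t)m_t+\alpha\gamma_tg_t,\qquad v_{t+1}=(1-\beta\gamma_t)v_t+\beta\gamma_tg_t^2,\\
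x_{t+1}&=(1-\lambda\gamma_t)x_t-\gamma_t\frac{m_{t+1}}{\sqrt{v_{t+1}}+\varepsilon}.
\end{aligned} \tag{3}
$$

Pruning a component deletes its coordinates from the state $z=(x,m,v)$.

### 2.2 Minimax Formulation of Rank Allocation

Let $\sigma_{\ell,i}$ be the singular values of $W_\ell^\circ$. The error of an allocation $(r_1,\dots,r_L)$ is

$$
\operatorname{Err}=\sum_\ell\sum_{i>r_\ell}\sigma_{\ell,i}^2. \tag{4}
$$

This is the least value of $\sum_\ell\|W_\ell-W^\circ_\ell\|_{\mathrm F}^2$ that any further training at these ranks can reach. Every module starts at rank $r_0$. For $0<p<2$, let $\mathcal B_p$ be the set of targets with $\operatorname{rank}W_\ell^\circ\le r_0$ for all $\ell$ and $\sum_{\ell,i}\sigma_{\ell,i}^p\le1$.

Section 3 shows that all limiting scores of module $\ell$ at rank $r$ equal a number $u_\ell(r)^2$, which does not depend on $\alpha$, $\beta$ or the step sizes.

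A *score rule* starts at $(r_0,\dots,r_0)$. It observes the exact values $u_\ell(r_\ell)$ of the modules with $r_\ell\ge1$, moves to another allocation in $\{0,\dots,r_0\}^L$, and repeats. After finitely many moves it must stop with $\sum_\ell r_\ell\le R$. It may randomize, and it knows everything except the target.

A rule is *one-shot* if it moves once, and *prune-only* if it never raises a rank. An unrestricted rule allows *regrowth*. The *greedy* rule removes one component of smallest score per move until the budget is met. For each of these four classes, define

$$
\mathcal E(R)=\sup_{L,n,r_0}\ \limsup_{\lambda\downarrow0}\ \inf_{\text{rule}}\ \sup_{W^\circ\in\mathcal B_p}\mathbb E\operatorname{Err}. \tag{5}
$$

A procedure that acts only on error-free tests about population scores is a score rule, whatever hypotheses it tests.

## 3 Asymptotic Theory for Component Scores

### 3.1 Equilibria of AdamW

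**Assumption 1.** The following conditions hold.

- **(A1) Positive constants.** The constants $\lambda,\varepsilon,\nu,\beta$ are positive, and $\alpha=\Lambda\beta$ for a fixed $\Lambda\ge1$.
- **(A2) Step sizes.** We have $\gamma_t=\gamma_0t^{-\kappa}$, with $\kappa\in(1/2,1)$ and $0<\gamma_0\le1/\max\{1,\alpha,\lambda\}$.
- **(A3) Initial moments.** The recursion starts, at an arbitrary time, from a state with $m^2\le\Lambda v$.

**Remarks.** The perturbation level $\nu$ may be arbitrarily small. It keeps the limiting second moments positive, as [4] requires, and it excites unstable directions. Condition (A3) includes $m=v=0$ and is preserved by both training and pruning.

The mean field of (3) is

$$
F(z)=\Big(-\frac{m}{\sqrt v+\varepsilon}-\lambda x,\ \ \alpha(\nabla f(x)-m),\ \ \beta(S(x)-v)\Big). \tag{6}
$$

An *equilibrium* is a zero of $F$. We call it *unstable* if the Jacobian $J=\nabla F$ there has a positive real eigenvalue.

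**Proposition 1.** *Under (A1), the following hold at every equilibrium.*

1. *$AA^\top=B^\top B$.*
2. *If the equilibrium is not unstable, then $\|a_j\|^2=\|b_j\|^2=\|W\|_*/r$ for every $j$.*
3. *If $r\ge3$ and $\operatorname{rank}W\ge2$, then $J$ is not Hurwitz.*

The proof, in Appendix B.1, uses (2) and the smoothness of $\mathcal R$, but no convexity. By part 3, the central limit theory of [4] does not cover such modules.

### 3.2 Almost Sure Limits of the Scores

Put $\varphi(u)=\sqrt{u+\nu^2}+\varepsilon$ and $\Psi(u)=\int_0^u\varphi$. Let $\sigma$ be the singular value sequence of $W^\circ$. On nonnegative sequences $w$ with $w_i=0$ for $i>r$, the function

$$
\mathcal J(w)=\rho(\|\sigma-w\|)+\lambda r\,\Psi\Big(\frac1r\sum_iw_i\Big) \tag{7}
$$

is strictly convex and coercive. From now on $w$ denotes its minimizer, and $u(r)=r^{-1}\sum_iw_i$. The first-order conditions, which characterize $w$, are

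$$
w_i=(\sigma_i-d)_+\quad(i\le r),\qquad d=\frac{\lambda\varphi(u(r))}{\chi(\|\sigma-w\|)}. \tag{8}
$$

Let $H(r)=r^{-1}\sum_{i\le r}\sigma_i$. Since $u(r)\le\sigma_1$ and $\|\sigma-w\|\le\|\sigma\|$,

$$
0\le H(r)-u(r)\le\lambda\,\varphi(\sigma_1)/\chi(\|\sigma\|). \tag{9}
$$

**Theorem 1 (Limiting scores).** *There is $\beta_0=\beta_0(n,r,W^\circ,\lambda,\varepsilon,\nu,\Lambda)$ such that, under Assumption 1 with $\beta\ge\beta_0$, almost surely*

$$
s_j(t)\to u(r)^2\qquad\text{for all }j\le r.
$$

*Moreover, the singular values of $W_t$ converge to $w$, and $\|W_t-W^\circ\|_{\mathrm F}\to\|\sigma-w\|$.*

*Proof sketch.* We construct a Lyapunov function whose equilibria are all either unstable or global minimizers. A comparison of two independent runs shows that the iterates leave the vicinity of an unstable equilibrium quickly with positive probability. Staying near the unstable set would therefore cost infinite energy. Details are in Appendix A.3.

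As long as $r_\ell\ge\operatorname{rank}W_\ell^\circ$, we have $H_\ell(r_\ell)=\|W_\ell^\circ\|_*/r_\ell$. In this range and for $\lambda\downarrow0$, greedy pruning is the Jefferson–D'Hondt apportionment method [16], with components as seats and nuclear norms as votes.

## 4 Minimax Rates for LoRA Rank Allocation

### 4.1 Sharp Rates for Score Rules

Let $C_p=\frac p2(1-\frac p2)^{2/p-1}$.

**Theorem 2 (Minimax rates).** *Fix $0<p<2$ and $\varepsilon,\nu>0$. As $R\to\infty$, the errors (5) satisfy*

$$
\begin{aligned}
\mathcal E_{\rm greedy}(R)&=(C_p+o(1))\,R^{-\min\{2/p-1,\ 2-p\}},\\
\mathcal E_{\rm one\text{-}shot}(R)&\asymp R^{-1/p}\quad(p\le1),\qquad \mathcal E_{\rm one\text{-}shot}(R)=1\quad(p>1),\\
\mathcal E_{\rm prune}(R)&\asymp R^{-\min\{2/p-1,\ 2/(p(2-p))\}},\\
\mathcal E_{\rm regrow}(R)&=(C_p+o(1))\,R^{-(2/p-1)}.
\end{aligned}
$$

*The last expression is also the worst-case error of an oracle that knows the target. For $p\le1$, the one-shot and prune-only lower bounds hold for every fixed $\lambda>0$.*

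*Proof sketch.* For the lower bounds, we hide a module with a flat spectrum among rank-one modules that have exactly the same initial scores. A rule cannot locate it without pruning it. For the upper bounds, we use

$$
\sigma_{\ell,r}=rH_\ell(r)-(r-1)H_\ell(r-1), \tag{10}
$$

where the last term is zero for $r=1$. The rate-optimal prune-only rule for $p<1$ guarantees module $\ell$ a rank proportional to $\|W_\ell^\circ\|_*^p$. It prunes toward this floor, but stops once (10) reveals a large loss. Details are in Appendix A.4.

The gap for $p<2-\sqrt2$ comes from a single irreversible removal in each module. The proof shows that restoring at most one component per module recovers the oracle rate.

### 4.2 A Lower Bound for StatLoRA

StatLoRA also uses estimated variances, so it is not literally a score rule, and we analyze it directly. Fix a batch length $n_b$ and let $t=Mn_b$. Write $\bar s_j$ for the average of $s_j(1),\dots,s_j(t)$, and $\bar s_j^{(i)}$ for its $i$th batch mean. At a pruning time, StatLoRA removes an active component that minimizes $\Phi(T_j)$, where

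$$
T_j=\frac{\sqrt t\,(\bar s_j-\Delta_t)}{\hat\tau_j},\qquad \hat\tau_j^2=\frac{n_b}{M-1}\sum_{i=1}^M(\bar s_j^{(i)}-\bar s_j)^2. \tag{11}
$$

In [4], $\Delta_t$ is a quantile of the active averages. We allow any threshold between the smallest and largest of them.

**Theorem 3 (Misallocation by StatLoRA).** *Let $1\le k<R\le n$ and $h>0$. Take two modules, each of initial rank $R$, and total budget $R$. The first target has one nonzero singular value, $(R+1)h$. The second has $k$ nonzero singular values, all equal to $h$. Start from fixed factors with $B=0$, and from $m=v=0$.*

*Under Assumption 1, let $\lambda$ be sufficiently small and then $\beta$ sufficiently large. Fix $\delta>0$, and remove one component at each of the times $t_1<\cdots<t_R$. If each $t_i$ is sufficiently large given $\delta$ and the earlier times, then StatLoRA ends with ranks $(R,0)$ with probability at least $1-\delta$.*

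*Proof sketch.* Every limiting score in the first module exceeds every limiting score in the second. A root-$t$ bound for the first module shows that the standardization in (11) cannot move the smallest statistic into it. Details are in Appendix A.5.

The resulting error is $kh^2$, whereas the allocation $(1,k)$ has error zero. For $p<1$ and large $R$, choose

$$
h=\frac{(1-p/2)^{1/p}}{R+1},\qquad k=\Big\lfloor\frac{p}{2h^p}\Big\rfloor\asymp R^p. \tag{12}
$$

The target then lies in $\mathcal B_p$, and $kh^2=(C_p+o(1))R^{-(2-p)}$.

## 5 Conclusion and Discussion

In our model, a limiting score reflects a running mean of its module's singular values. This suffices for optimal allocation when $p\ge1$. For $2-\sqrt2\le p<1$, a better pruning rule is needed. For smaller $p$, no pruning rule based only on limiting scores is rate optimal, and the reallocation proposed in [4] gives a polynomial gain.

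The results have limitations. The minimax lower bounds extend to any class of problems containing our model, but the equalization and the upper bounds rely on the isotropic second moments (2). Theorems 1 and 3 need $\nu>0$ and large $\beta$. They concern long training stages and make no prediction about short runs such as the experiments in [4].

The minimax bounds also do not cover procedures that use more than the limiting scores. Indeed, by Theorem 1, keeping the $R$ largest singular values of the trained products $B_\ell A_\ell$ attains the oracle error in one step as $\lambda\downarrow0$. This suggests developing inference for those singular values.

## Appendix A: Proofs of Main Theorems

### A.1 Preparation Lemmas

We use four known results.

- **(P1)** [17] Suppose $V_t,Y_t\ge0$ are adapted and $\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-Y_t+c_t$, with summable constants $c_t\ge0$. Then almost surely $V_t$ converges and $\sum_tY_t<\infty$.
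- **(P2)** [18] If $Y_k\in[0,1]$ is $\mathcal G_{k+1}$-measurable for a filtration $(\mathcal G_k)$, then $\sum_kY_k$ and $\sum_k\mathbb E[Y_k\mid\mathcal G_k]$ almost surely converge or diverge together.
- **(P3)** [19] Let $M$ be a square-integrable martingale starting at zero, with predictable quadratic variation $\langle M\rangle$. For $a,b>0$, we have $\mathbb P(\exists s:M_s\ge a+b\langle M\rangle_s)\le1/(1+ab)$.
- **(P4)** [20] The Frobenius distance between two matrices is at least the Euclidean distance between their singular value sequences.

### A.2 Main Lemmas

The following lemmas are proved in Appendix B. Those concerning the dynamics are under Assumption 1. Define

$$
\mathcal V_0(x)=f(x)+\frac\lambda2\sum_j\big[\Psi(\|a_j\|^2)+\Psi(\|b_j\|^2)\big].
$$

**Lemma 1 (Lyapunov function).** *There is a compact convex set $\mathcal K$ that the iterates enter by a deterministic time and never leave. On $\mathcal K$, the field $F$ is Lipschitz and*

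$$
z_{t+1}=z_t+\gamma_t\big(F(z_t)+\xi_t+\varrho_t\big),\qquad \mathbb E[\xi_t\mid\mathcal F_t]=0,\quad\|\xi_t\|\le C,\quad\|\varrho_t\|\le C\gamma_t. \tag{13}
$$

*For $\beta\ge\beta_0$ there is a globally defined smooth function $\mathcal V(z)\ge\mathcal V_0(x)$, with equality at equilibria, such that $\nabla\mathcal V\cdot F\le-c\|F\|^2$ on $\mathcal K$.*

**Lemma 2 (Value at the remaining equilibria).** *At every equilibrium that is not unstable, $\mathcal V_0=\min\mathcal J$.*

**Lemma 3 (Fast exit).** *For an unstable equilibrium $z^\star$, there are $\delta,\pi,C_0>0$ with the following property. For all large $t$, all $z_t\in\mathcal K$, and all $t'$ with $\sum_{t\le s<t'}\gamma_s\ge C_0\log t$,*

$$
\mathbb P\big(\|z_s-z^\star\|<\delta\text{ for all }t\le s\le t'\mid\mathcal F_t\big)\le1-\pi.
$$

**Lemma 4 (Targets with identical scores).** *Let a target have $K$ nonzero singular values, all equal to $N/K$, and put $u=u(K)$. For every $\lambda>0$, there is a target of rank at most one, with nuclear norm $N'\in[Ku,N]$, that has the same value of $u(K)$.*

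**Lemma 5 (Rank-one targets).** *In the setting of Theorem 1, suppose that $W^\circ$ has rank one and $u(r)>0$. Then $\bar s_j-u(r)^2=O_p(t^{-1/2})$ for every $j$.*

### A.3 Proof of Theorem 1

Lemma 1 and Taylor's theorem give, for large $t$,

$$
\mathbb E[\mathcal V(z_{t+1})\mid\mathcal F_t]\le\mathcal V(z_t)-c\gamma_t\|F(z_t)\|^2+C\gamma_t^2. \tag{14}
$$

By (P1), almost surely $\mathcal V(z_t)$ converges and $\sum_t\gamma_t\|F(z_t)\|^2<\infty$. The series $\sum_t\gamma_t(\xi_t+\varrho_t)$ also converges, since $\sum_t\gamma_t^2<\infty$. By Cauchy–Schwarz, uniformly in $t'\ge t$ as $t\to\infty$,

$$
\|z_{t'}-z_t\|\le o(1)+\Big(\sum_{t\le s<t'}\gamma_s\Big)^{1/2}\Big(\sum_{t\le s<t'}\gamma_s\|F(z_s)\|^2\Big)^{1/2}. \tag{15}
$$

Thus the oscillation of $F(z_t)$ over intervals of total step size at most $2$ tends to zero. Summability then forces $F(z_t)\to0$, so every limit point is an equilibrium.

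**Some limit point is not unstable.** Let $t_k$ be the first $t$ with $\sum_{s<t}\gamma_s\ge k^2$. The interval $[t_k,t_{k+1})$ has total step size between $2k$ and $2k+2$, while $\log t_k=O(\log k)$. So Lemma 3 applies to it for large $k$.

Fix an unstable $z^\star$ and its radius $\delta$. Let $E_k=\{\|z_{t_k}-z^\star\|<\delta/2\}$. Let $E_k'\subset E_k$ be the event that the iterates then leave the $\delta$-ball by time $t_{k+1}$. For large $k$, (15) shows that on $E_k'$,

$$
\sum_{t_k\le s<t_{k+1}}\gamma_s\|F(z_s)\|^2\ge\frac{\delta^2}{16(2k+2)}.
$$

Hence $\sum_k\mathbf 1_{E_k'}/k<\infty$. Since $\mathbb P(E_k'\mid\mathcal F_{t_k})\ge\pi\mathbf 1_{E_k}$, (P2) gives $\sum_k\mathbf 1_{E_k}/k<\infty$ almost surely.

Countably many of these open balls of radius $\delta/2$ cover all unstable equilibria. If every limit point were unstable, finitely many of them would cover the compact limit set. Their union would contain $z_{t_k}$ for all large $k$, contradicting $\sum_k1/k=\infty$. By Lemma 2, therefore, $\mathcal V(z_t)\to\min\mathcal J$.

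**Identification of all limit points.** For any $z$, let $\bar u=\frac1{2r}\sum_j(\|a_j\|^2+\|b_j\|^2)$, so that $r\bar u\ge\|W\|_*$. Jensen's inequality and (P4) give

$$
\mathcal V(z)\ge\mathcal R(W)+\lambda r\Psi(\bar u)\ge\mathcal R(W)+\lambda r\Psi(\|W\|_*/r)\ge\mathcal J(\sigma(W))\ge\min\mathcal J, \tag{16}
$$

where $\sigma(W)$ is the singular value sequence of $W$. Equality holds throughout at every limit point. The function $\Psi$ is strictly convex, both $\Psi$ and $\rho$ are strictly increasing, and the minimizer of $\mathcal J$ is unique. Hence at every limit point $\sigma(W)=w$, $\|W-W^\circ\|_{\mathrm F}=\|\sigma-w\|$, and $\|a_j\|^2=\|b_j\|^2=u(r)$ for all $j$. ∎

### A.4 Proof of Theorem 2

**A reduction for the upper bounds.** Fix $L,n,r_0$. By (9), $u_\ell(r)\to H_\ell(r)$ uniformly on $\mathcal B_p$ as $\lambda\downarrow0$. We describe each rule in terms of $H_\ell$ and run it with $u_\ell$ in its place.

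Each rule below has finitely many possible runs. Given a sequence of targets and of values $\lambda\downarrow0$, pass to a subsequence along which the targets converge and the run is constant. Every comparison made by the rule then holds, as a weak inequality, for the limiting $H_\ell$. It therefore suffices to bound the error using these weak inequalities.

We use repeatedly that discarded singular values of size at most $h$ contribute at most $h^{2-p}$ times the sum of their $p$th powers. We also use

$$
\max_{h\ge0}h^{2-p}(1-ah^p)=C_p\,a^{1-2/p}\qquad(a>0). \tag{17}
$$

**Oracle and regrowth.** Take one module with $K=\lceil R/(1-p/2)\rceil$ singular values equal to $K^{-1/p}$. Every allocation has error at least $(K-R)K^{-2/p}=(C_p+o(1))R^{1-2/p}$. This lower bound applies to all rules and all $\lambda$.

Conversely, a rule with regrowth can visit every rank, recover all singular values from (10), and choose the best allocation. If $h$ is the $R$th largest singular value, its error is at most $h^{2-p}(1-Rh^p)\le C_pR^{1-2/p}$.

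**The greedy rule.** If nothing is removed, the error is zero. Otherwise the final ranks sum to $R$. Let $h=\min_{\ell:r_\ell\ge1}H_\ell(r_\ell)$. Each $H_\ell$ is nonincreasing, so the last removal from a module $\ell$ shows that

$$
\sigma_{\ell,r_\ell+1}\le H_\ell(r_\ell+1)\le h.
$$

The $R$ retained singular values sum to at least $Rh$. Their $p$th powers thus sum to at least $R^{\min\{1,p\}}h^p$, by Jensen's inequality for $p\ge1$ and by subadditivity for $p<1$. Now (17) gives the upper bound.

For $p\ge1$, this matches the oracle lower bound. For $p<1$, use the target of Theorem 3 with (12). There $H_1(r)>h\ge H_2(r')$ for all $1\le r,r'\le R$. For small $\lambda$, the rule therefore deletes the second module, with error $kh^2=(C_p+o(1))R^{p-2}$.

**One-shot upper bound for $p\le1$.** The initial scores give the nuclear norms $N_\ell=r_0H_\ell(r_0)$, and $\sum_\ell N_\ell^p\le1$ by subadditivity. Put $K=R^{1/(2-p)}$ and $h=K^{-1/p}$, and choose

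$$
r_\ell=\lfloor\min\{K,\ N_\ell/h,\ r_0\}\rfloor.
$$

Then $\sum_\ell r_\ell\le\sum_\ell K^{1-p}(N_\ell/h)^p\le R$. This also holds for $\lambda>0$, since $u_\ell\le H_\ell$. If $r_\ell<r_0$, then

$$
\sigma_{\ell,r_\ell+1}\le\min\{(r_\ell+1)^{-1/p},\ N_\ell/(r_\ell+1)\}\le h.
$$

Hence $\operatorname{Err}\le h^{2-p}=R^{-1/p}$.

**Prune-only upper bound.** For $p\ge1$, use the greedy rule. For $p<1$, put $R'=R/2$ and $h=R'^{-1/p}$. Remove components from module $\ell$ one at a time while its rank exceeds $\lfloor R'N_\ell^p\rfloor$. After each removal, compute the lost singular value from (10), and *stop* the module if this value exceeds $h$. If the budget is exceeded at the end, remove further components arbitrarily.

In the limit, this last step is not needed. The modules that were not stopped have total rank at most $R'$. In stopped modules, the retained values and the stopping values are all at least $h$, so together they number at most $h^{-p}=R'$.

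All discarded values other than the stopping values are at most $h$. They contribute at most $R'^{1-2/p}$. This also proves the remark after Theorem 2 on restoring one component per module.

Now let $y=\sigma_{\ell,i}$ be a stopping value, and put $M_\ell=\sum_{i'}\sigma_{\ell,i'}^p$. We have

$$
i\ge R'N_\ell^p,\qquad iy\le N_\ell,\qquad iy^p\le M_\ell\le1.
$$

Thus $y\le\min\{i^{1/p-1}R'^{-1/p},\ i^{-1/p}\}$, and

$$
y^2\le M_\ell\,\frac{y^{2-p}}{i}\le M_\ell\min\Big\{i^{(p^2-4p+2)/p}\,R'^{1-2/p},\ \ i^{-2/p}\Big\}.
$$

If $p\ge2-\sqrt2$, the first exponent of $i$ is nonpositive, so the minimum is at most $R'^{1-2/p}$. Otherwise the first term increases in $i$ and the second decreases. They meet at $i=R'^{1/(2-p)}$, so the minimum is at most $R'^{-2/(p(2-p))}$. Summing over $\ell$, with $\sum_\ell M_\ell\le1$, proves the upper bound.

**Lower bounds for $p\le1$.** Fix any $\lambda>0$ and set

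$$
k=\lceil R^{1/(2-p)}\rceil,\qquad L=\lceil R/k\rceil,\qquad n=r_0=2k,\qquad N=k(3k)^{-1/p}.
$$

Consider the flat target with $2k$ singular values $N/(2k)$, and its companion from Lemma 4. In instance $I_0$, every module has the companion target. Instance $I_\ell$ replaces the target of module $\ell$ by the flat one. Since $L-1\le k^{1-p}$,

$$
(L-1)N^p+(2k)^{1-p}N^p\le3k^{1-p}N^p=1.
$$

So all these instances lie in $\mathcal B_p$.

Run a prune-only rule on all instances with the same internal randomness. Its runs on $I_0$ and $I_\ell$ agree up to and including the first move that lowers $r_\ell$. On $I_0$, at most $R/(2k)\le L/2$ modules keep their initial rank. For a uniformly random $\ell$, the rule thus discards a singular value of the flat target in $I_\ell$ with probability at least $1/2$. Hence

$$
\max_\ell\mathbb E_{I_\ell}\operatorname{Err}\ge\tfrac18(3k)^{-2/p}\asymp R^{-2/(p(2-p))}.
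$$

Together with the oracle lower bound, this settles the prune-only rate.

A one-shot rule returns the same allocation on all these instances, with average rank at most $R/L\le k$. Averaged over $\ell$, it discards at least $k$ flat singular values. Its worst-case error is therefore at least $\frac k4(3k)^{-2/p}\asymp R^{-1/p}$.

**One-shot rules for $p>1$.** Reverse the roles of the two targets. Take $n=r_0=K$ and $N=(1+LK^{1-p})^{-1/p}$. Give every module the flat target of Lemma 4, except for one uniformly random module, which receives the companion. These instances lie in $\mathcal B_p$ and have identical initial scores.

The exceptional module gets rank zero with probability at least $1-R/L$. By (9) and Lemma 4, $N'\to N$ as $\lambda\downarrow0$. Thus $\mathcal E_{\rm one\text{-}shot}(R)\ge(1-R/L)N^2$. Letting $K\to\infty$ and then $L\to\infty$ gives the lower bound $1$. Conversely, $\operatorname{Err}\le1$ on $\mathcal B_p$. ∎

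### A.5 Proof of Theorem 3

By (9), for small $\lambda$ we have $u_1(R)>u_2(r)>0$ for all $1\le r\le R$. Take $\beta$ large enough for Theorem 1 to apply at all these ranks.

Since $m^2\le\Lambda v$ (Appendix B.2), the magnitude of a coordinate of $x$ grows by at most $\gamma_0\sqrt\Lambda\le\sqrt\Lambda/\beta$ per step. Initially $B=0$. After enlarging $\beta$, every first batch mean $\bar s_j^{(1)}$ is therefore smaller than all the limiting scores above.

Suppose the first $i-1$ removals were from module 2, and let training continue without pruning. By Theorem 1, applied conditionally on the current state, each active score converges almost surely. So do its batch means and its average. Hence

$$
\hat\tau_j\to0,\qquad \liminf_t\,t\hat\tau_j^2\ge n_b^2\lim_t(\bar s_j^{(1)}-\bar s_j)^2>0. \tag{18}
$$

Eventually every average in module 1 exceeds every average in module 2 by a fixed positive gap. There are two cases.

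- If $\Delta_t$ is below all averages in module 1, then $T_j>0$ throughout that module. The component with the smallest average lies in module 2 and has $T_j\le0$.
- Otherwise $\Delta_t$ lies between the smallest and largest averages in module 1. By Lemma 5 and (18), $T_j/\sqrt t=O_p(1)$ in module 1. In module 2, the gap and $\hat\tau_j\to0$ give $T_j/\sqrt t\to-\infty$.

So the probability that the smallest statistic lies in module 1 tends to zero. Choose each $t_i$ so that the first removal from module 1 occurs at $t_i$ with probability at most $\delta/R$. A union bound completes the proof. ∎

## Appendix B: Proofs of Main Lemmas

### B.1 Proof of Proposition 1

**Balance.** At an equilibrium, $m=\nabla f$ and $v=S$. By (2),

$$
G^\top b_j=-\lambda\varphi(\|b_j\|^2)a_j,\qquad Ga_j=-\lambda\varphi(\|a_j\|^2)b_j. \tag{19}
$$

The function $u/\varphi(u)$ has derivative at least $1/(2\varphi(u))>0$. Computing $b_j^\top Ga_j$ from each equation therefore gives $\|a_j\|^2=\|b_j\|^2=:u_j$. Put $\theta_j=\lambda\varphi(u_j)$. Computing $b_j^\top Ga_k$ and $b_k^\top Ga_j$ in the same way gives

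$$
\theta_j\,a_j\cdot a_k=\theta_k\,b_j\cdot b_k,\qquad\theta_k\,a_j\cdot a_k=\theta_j\,b_j\cdot b_k.
$$

Adding these proves part 1. It also follows that $a_j\cdot a_k=b_j\cdot b_k=0$ whenever $u_j\ne u_k$. Finally, $W^\top W=(A^\top A)^2$, so $\|W\|_*=\sum_ju_j$.

**A symmetric eigenvalue problem.** Eliminate the moment coordinates from the eigenvalue equation of $J$, using $m=-\lambda(\sqrt v+\varepsilon)x$. A number $\mu\ge0$ is then an eigenvalue exactly when

$$
\mathsf K(\mu)=(\mu+\lambda)\operatorname{diag}(\sqrt v+\varepsilon)+\frac{\alpha}{\alpha+\mu}\nabla^2f+\frac{\beta\lambda}{\beta+\mu}\operatorname{diag}\Big(\frac{x}{2\sqrt v}\Big)\nabla S
$$

is singular. The only nonzero blocks of $\operatorname{diag}(x/(2\sqrt v))\nabla S$ are $a_jb_j^\top/\sqrt{u_j+\nu^2}$ in position $(a_j,b_j)$ and its transpose in position $(b_j,a_j)$. Thus $\mathsf K(\mu)$ is symmetric. It is positive definite for large $\mu$. By continuity of its smallest eigenvalue, the equilibrium is unstable unless $\mathsf K(0)\succeq0$.

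For a direction $(\dot a_j,\dot b_j)_j$, put $\dot W=\sum_j(\dot b_ja_j^\top+b_j\dot a_j^\top)$. The quadratic form of $\mathsf K(0)$ is

$$
\mathcal Q=\nabla^2\mathcal R[\dot W,\dot W]+\sum_j\Big\{2\dot b_j^\top G\dot a_j+\theta_j(\|\dot a_j\|^2+\|\dot b_j\|^2)+\frac{2\lambda(a_j\cdot\dot a_j)(b_j\cdot\dot b_j)}{\sqrt{u_j+\nu^2}}\Big\}. \tag{20}
$$

**Equalization.** Suppose $u_j\ne u_k$. Take $(\dot a_j,\dot b_j)=(a_k,b_k)$ and $(\dot a_k,\dot b_k)=-(a_j,b_j)$, with all other blocks zero. Then $\dot W=0$, and the last terms of (20) vanish by orthogonality. Using (19),

$$
\mathcal Q=-2(\theta_j-\theta_k)(u_j-u_k)<0.
$$

This proves part 2.

**Degeneracy.** For part 3, we may assume that all $u_j$ are equal. For a skew-symmetric $r\times r$ matrix $\Omega$, take $\dot A=\Omega A$ and $\dot B=B\Omega^\top$. Then $\dot W=0$. Since $\operatorname{rank}A\ge2$, these directions form a space of dimension at least $\binom r2-\binom{r-2}2=2r-3$.

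The $r$ numbers $a_j\cdot\dot a_j=b_j\cdot\dot b_j$ sum to zero. So they all vanish on a subspace of dimension at least $r-2\ge1$. On this subspace, the blocks of $\mathsf K(0)\dot x$ are $\theta_j\dot a_j+G^\top\dot b_j$ and $\theta_j\dot b_j+G\dot a_j$. They vanish by (19), so $J$ is singular. ∎

### B.2 Proof of Lemma 1

**Confinement.** If $m_t^2\le\Lambda v_t$, then convexity and $\alpha=\Lambda\beta\ge\beta$ give

$$
m_{t+1}^2\le(1-\alpha\gamma_t)m_t^2+\alpha\gamma_tg_t^2\le\Lambda v_{t+1}.
$$

Thus $\|x_{t+1}\|_\infty\le(1-\lambda\gamma_t)\|x_t\|_\infty+\gamma_t\sqrt\Lambda$. After a deterministic time, $\|x_t\|_\infty\le1+\sqrt\Lambda/\lambda$, and then $\|g_t\|_\infty\le C_g$ for a constant $C_g$. Take

$$
\mathcal K=\{\|x\|_\infty\le1+\sqrt\Lambda/\lambda,\quad m^2\le\Lambda v,\quad v\le C_g^2+1\}.
$$

This set is compact, convex, absorbing, forward invariant and independent of $\beta$. For each admissible $x$, it contains $(x,\nabla f(x),S(x))$.

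On $\mathcal K$, the partial derivatives of $m/(\sqrt v+\varepsilon)$ are bounded by $1/\varepsilon$ and $\sqrt\Lambda/(2\varepsilon^2)$, so this map is Lipschitz. This gives (13), with

$$
\xi_t=\big(0,\ \alpha(g_t-\nabla f(x_t)),\ \beta(g_t^2-S(x_t))\big).
$$

The remainder $\varrho_t$ accounts for replacing $(m_{t+1},v_{t+1})$ by $(m_t,v_t)$ in the update of $x$.

**The reduced field.** In the next two steps, constants are independent of $\beta$. Put $F^0(x)=-\nabla f/(\sqrt S+\varepsilon)-\lambda x$. Write $u_j=\|a_j\|^2$, $\tilde u_j=\|b_j\|^2$ and $\iota=(u_j-\tilde u_j)_j$. The terms containing $G$ cancel in the identity

$$
\frac{a_j\cdot F^0_{a_j}}{\varphi(u_j)}-\frac{b_j\cdot F^0_{b_j}}{\varphi(\tilde u_j)}=-\lambda\Big(\frac{u_j}{\varphi(u_j)}-\frac{\tilde u_j}{\varphi(\tilde u_j)}\Big). \tag{21}
$$

In particular, $\|\iota\|\le C\|F^0\|$. The left side of (21) is half the derivative of $I_j=\int_{\tilde u_j}^{u_j}dy/\varphi(y)$ along $F^0$. Hence $\nabla(\sum_jI_j^2)\cdot F^0\le-c\|\iota\|^2$. Also,

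$$
\nabla_{a_j}\mathcal V_0=-\varphi(\tilde u_j)F^0_{a_j}+\lambda\big(\varphi(u_j)-\varphi(\tilde u_j)\big)a_j,
$$

and symmetrically for $b_j$. Thus $\nabla\mathcal V_0\cdot F^0\le-\varepsilon\|F^0\|^2+C\|\iota\|\|F^0\|$. For a large constant $C'$, the function $\mathcal V_1=\mathcal V_0+C'\sum_jI_j^2$ therefore satisfies

$$
\nabla\mathcal V_1\cdot F^0\le-\tfrac\varepsilon2\|F^0\|^2,\qquad\|\nabla\mathcal V_1\|\le C\|F^0\|.
$$

**The moments.** Let $e=(m-\nabla f,\ v-S)$ and $\mathcal V=\mathcal V_1+\|e\|^2$. The $x$-block of $F$ is $F^0+O(\|e\|)$, so

$$
\nabla\mathcal V\cdot F\le-\tfrac\varepsilon2\|F^0\|^2+C\|F^0\|\|e\|-(2\beta-C)\|e\|^2.
$$

For $\beta\ge\beta_0$, this is at most $-\frac\varepsilon4\|F^0\|^2-\beta\|e\|^2$. That in turn is at most $-c\|F\|^2$, where $c$ may now depend on $\beta$. At an equilibrium $e=0$ and $\iota=0$, so $\mathcal V=\mathcal V_0$. ∎

### B.3 Proof of Lemma 2

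By Appendix B.1, $\mathcal Q\ge0$, all $u_j$ equal some $u$, and all $\theta_j$ equal $\theta=\lambda\varphi(u)$. Let $\hat w_1\ge\cdots\ge\hat w_r$ be the eigenvalues of $AA^\top=B^\top B$. Suppose $k$ of them are positive, and let $D$ be the diagonal matrix of those. There are matrices $O,U,V$ with $k$ orthonormal columns such that

$$
A=OD^{1/2}V^\top,\qquad B=UD^{1/2}O^\top,\qquad W=UDV^\top.
$$

By (19), $GV=-\theta U$ and $G^\top U=-\theta V$. With $d=\theta/\chi$, equation (1) gives

$$
W^\circ=U(D+dI)V^\top+E,\qquad U^\top E=0,\quad EV=0.
$$

If $E\ne0$, let $y$ and $y'$ be its leading left and right unit singular vectors. Let $o$ be a unit eigenvector of $AA^\top$ for $\hat w_r$. Take $\dot a_j=o_jy'$ and $\dot b_j=o_jy$. Then $a_j\cdot\dot a_j=0$ and $\|\dot W\|_{\mathrm F}^2=2\hat w_r$. By (1) and (20),

$$
0\le\mathcal Q\le2\chi\,(\hat w_r-\|E\|+d).
$$

So $\|E\|\le\hat w_r+d$, which is also true when $E=0$.

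It follows that $\sigma_i=\hat w_i+d$ for $i\le k$, and that the remaining $\sigma_i$ are the singular values of $E$. If $k<r$, these are at most $d$. In either case, $\hat w_i=(\sigma_i-d)_+$ for $i\le r$, and $\|W-W^\circ\|_{\mathrm F}=\|\sigma-\hat w\|$. Since $ru=\sum_i\hat w_i$, the sequence $\hat w$ satisfies (8). Hence $\hat w=w$ and $\mathcal V_0=\mathcal J(w)$. ∎

### B.4 Proof of Lemma 3

**A quadratic form.** Let $\omega$ be a real left eigenvector of $J$ for an eigenvalue $\mu_0>0$. Its moment blocks $\omega_m,\omega_v$ are not both zero, since otherwise the $m$-block of the eigenvector equation would give $\omega_x=0$.

Conditionally on the state and the data, write $g=g^0+\nu\eta$. The conditional variance of $\omega\cdot\xi_t$ is

$$
\sum_i\Big[\nu^2(\alpha\omega_{m,i}+2\beta\omega_{v,i}g_i^0)^2+\nu^4\beta^2\omega_{v,i}^2\operatorname{Var}(\eta_i^2)\Big].
$$

This is bounded below by a positive constant: use the second term if $\omega_v\neq0$, and the first otherwise.

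Choose $\mu\in(0,\mu_0)$ so that $J_\mu=J-\mu I$ has no eigenvalue on the imaginary axis. Let $P^+$ and $P^-$ be its spectral projections for the right and left half-planes. Define a symmetric matrix $Q$ by

$$
y^\top Qy=\int_0^\infty\Big(\|e^{-sJ_\mu}P^+y\|^2-\|e^{sJ_\mu}P^-y\|^2\Big)ds+C''(\omega\cdot y)^2.
$$

For $C''\ge0$, we have $2y^\top QJ_\mu y\ge\|P^+y\|^2+\|P^-y\|^2\ge\|y\|^2/2$. For large $C''$, we also have $\mathbb E[\xi_t^\top Q\xi_t\mid\mathcal F_t]\ge1$ on $\mathcal K$.

**Two independent runs.** Start independent copies $z,z'$ from the same state at time $t$, and let $\mathcal F_s$ now denote their joint history. Let $T$ be the first time that either copy is outside the $\delta$-ball around $z^\star$. Put

$$
\Pi_s=\prod_{t\le i<s}(1+\mu\gamma_i),\qquad y_s=\frac{z_s-z'_s}{\Pi_s},\qquad\hat\gamma_s=\frac{\gamma_s}{\Pi_{s+1}},\qquad Z_s=y_s^\top Qy_s.
$$

The field $F$ is continuously differentiable near $z^\star$. For $s<T$, (13) therefore gives

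$$
y_{s+1}=y_s+\gamma_s(J_\mu+E_s)y_s+\hat\gamma_s(\xi_s-\xi'_s+\varrho_s-\varrho'_s).
$$

Here $E_s$ is $\mathcal F_s$-measurable, and it is uniformly small when $\delta$ is small and $t$ is large.

Expand $Z_{s+1}$. The cross term with the remainders is at most $C\gamma_s\hat\gamma_s\|y_s\|\le\gamma_s\|y_s\|^2/12+C\gamma_s\hat\gamma_s^2$ in absolute value. For small $\delta$ and large $t$, we obtain

$$
D_s:=\mathbb E[Z_{s+1}-Z_s\mid\mathcal F_s]\ge\tfrac14\gamma_s\|y_s\|^2+\hat\gamma_s^2,
$$

$$
\operatorname{Var}(Z_{s+1}\mid\mathcal F_s)\le C(\hat\gamma_s^2\|y_s\|^2+\hat\gamma_s^4)\le C_1\gamma_tD_s.
$$

During the first $\lceil1/\gamma_t\rceil=o(t)$ steps, $\gamma_s\ge\gamma_t/2$ and $\Pi_{s+1}\le e^{2\mu}$. These steps precede $t'$ for large $t$. Hence $\sum_{t\le s<t'}\hat\gamma_s^2\ge c_1\gamma_t$. With $C_0=2/\mu$, we also have $\Pi_{t'}\ge t$. So on $\{T>t'\}$, for large $t$, we have $Z_{t'}\le Ct^{-2}\le c_1\gamma_t/4$.

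Consider the martingale $M_s=\sum_{t\le i<s\wedge T}D_i-Z_{s\wedge T}$, which starts at zero. On $\{T>t'\}$,

$$
M_{t'}\ge\frac12\sum_{t\le s<t'}D_s+\frac{c_1\gamma_t}4\ge\frac{\langle M\rangle_{t'}}{2C_1\gamma_t}+\frac{c_1\gamma_t}4.
$$

By (P3), $\mathbb P(T>t')\le(1+c_1/(8C_1))^{-1}<1$. By independence, $\mathbb P(T>t')$ is the square of the probability in the lemma. ∎

### B.5 Proof of Lemma 4

If $u=0$, take the zero target. Otherwise (8) gives $u=N/K-d$, where $d\,\chi(\sqrt K\,d)=\lambda\varphi(u)$. Since $\chi$ is nonincreasing, $\rho'(d)=d\chi(d)\ge\lambda\varphi(u)$. Since $\rho'(0)=0$, there is $d'\in(0,d]$ with $\rho'(d')=\lambda\varphi(u)$.

Set $N'=Ku+d'$, which lies in $[Ku,N]$. For the rank-one target with singular value $N'$, the sequence $(Ku,0,0,\dots)$ satisfies (8) at rank $K$ with shrinkage $d'$. So this target also has $u(K)=u$. ∎

### B.6 Proof of Lemma 5

Write $W^\circ=\sigma_1yy'^\top$ with unit vectors $y,y'$, and put $u=u(r)$. By Theorem 1, at every limit point $W$ has the single nonzero singular value $w_1$ and lies at distance $\sigma_1-w_1$ from $W^\circ$. So $W=w_1yy'^\top$. Limit points are equilibria with $\|a_j\|^2=u$, so Proposition 1(1) gives $(a_j,b_j)=\pm\sqrt u\,(y',y)$. There are finitely many such equilibria and the increments of $z_t$ vanish. Hence $z_t$ converges to one of them.

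Fix one, $z^\star$. There $G=-\theta yy'^\top$, with $\theta=\lambda\varphi(u)$. Put $\theta'=\lambda u/\sqrt{u+\nu^2}\in(0,\theta)$. The $j$th bracket in (20) equals

$$
\theta(\|\dot a_j\|^2+\|\dot b_j\|^2)-2(\theta-\theta')(y'\cdot\dot a_j)(y\cdot\dot b_j)\ \ge\ \theta'(\|\dot a_j\|^2+\|\dot b_j\|^2).
$$

Since $\mathcal R$ is convex, $\mathsf K(0)\succ0$, and so $J$ is invertible.

By (16), $z^\star$ is a global minimizer of the smooth function $\mathcal V$. With Lemma 1, this gives, for $z\in\mathcal K$ near $z^\star$,

$$
C\|z-z^\star\|^2\ge\mathcal V(z)-\mathcal V(z^\star)\ge c\|\nabla\mathcal V(z)\|^2\ge c'\|F(z)\|^2\ge c''\|z-z^\star\|^2.
$$

Fix a large $t_0$. Let $T$ be the first time $s\ge t_0$ at which $z_s$ is outside a small ball where these bounds hold. By (14), the numbers $e_s=\mathbb E[(\mathcal V(z_s)-\mathcal V(z^\star))\mathbf 1_{T>s}]$ satisfy $e_{s+1}\le(1-c\gamma_s)e_s+C\gamma_s^2$. Since $\gamma_s-\gamma_{s+1}=o(\gamma_s^2)$, induction gives

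$$
\mathbb E[\|z_s-z^\star\|^2\mathbf 1_{T>s}]=O(\gamma_s).
$$

We finish with the averaging argument of [21]. On $\{T=\infty\}$,

$$
J(z_s-z^\star)=\frac{z_{s+1}-z_s}{\gamma_s}-\xi_s+O\big(\|z_s-z^\star\|^2+\gamma_s\big).
$$

Sum over $t_0\le s\le t$, using summation by parts for the first term on the right. On this event, the three sums are $O_p(t^{\kappa/2})$, $O_p(t^{1/2})$ and $O_p(t^{1-\kappa})$. Hence $\sum_{s\le t}(z_s-z^\star)=O_p(\sqrt t)$.

The score is a polynomial in $z$, so a Taylor expansion with quadratic remainder gives $\sum_{s\le t}(s_j(s)-u^2)=O_p(\sqrt t)$ on the same event. The union of these events over the finitely many $z^\star$ has probability tending to one as $t_0\to\infty$. ∎
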